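# Unstable Modes and Non-Minimum Phase Zeros due to Voltage Regulation in Lossless Multi-Machine Networks with Long-Distance Transfers

Claude

*Autonomous unpublished manuscript*

**Abstract.** An automatic voltage regulator (AVR) can give a single machine an unstable electromechanical mode and non-minimum phase (NMP) zeros. We prove that both effects are unavoidable in a broad class of heterogeneous, meshed networks once power is carried far enough. The networks are lossless and statically stable, with uniformly bounded parameters and at most quadratic growth. Each of the $n$ buses has a constant power load and a machine whose voltage regulation lags. The machines may have any order, with damper windings and washout stabilizers, but have no direct damping or governor response. Suppose that the average line flow is bounded below and that the mean transfer distance exceeds a threshold independent of $n$. Then the number of unstable modes is at least proportional to $n$. So is the number of NMP zeros from an active power injection to a phase angle, for every pair of buses within a distance of order $n/\log^2 n$. Moreover, every stabilizing linear time-invariant controller with $m$ actuators, local or wide-area, has a closed-loop gain at least exponential in $n/m$. The constants depend on the parameter bounds and are not computed.

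## 1. Introduction

Fast voltage regulation is needed for transient stability, but it can remove damping from rotor oscillations. For a single machine connected to an infinite bus, this was explained by de Mello and Concordia (1969). In interconnected systems, the effect depends on the location of the regulators and on the power flow (Klein et al., 1991). The usual remedies are power system stabilizers (PSSs) at the machines and power oscillation damping (POD) controllers at a few selected sites (Kundur, 1994).

What such controllers can achieve is restricted by the right half-plane poles and zeros of the plant (Freudenberg and Looze, 1985; Seron et al., 1997). In power systems, these zeros are mostly found numerically (Martins et al., 1992). Björk and Johansson (2019) showed analytically, for the single-machine infinite bus model, that the AVR can also create NMP zeros from active power injections to phase angles. They left the multi-machine case open, expecting zeros tied to the electromechanical modes to appear for most choices of input and output.

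The network results known to us concern other mechanisms. Koorehdavoudi et al. (2016) relate the zeros of the swing equations to the graph, without voltage dynamics. Yaermaimaiti et al. (2026) characterize the real NMP zeros that line dynamics introduce in multi-converter systems. Bačić et al. (2026) reduce stability of lossless grids to a static matrix test, for devices that are passive after a loop shift. Closest in spirit are the scale fragilities of Tegling et al. (2022), where consensus protocols with fixed gains become unstable on large graphs. Their agents are identical, so the dynamics decouple along the Laplacian modes. No such decoupling is available for heterogeneous machines on a loaded network.

This paper treats the multi-machine problem for lossless, statically stable networks of at most quadratic growth, with a regulated machine at every bus and no direct damping. Under Assumptions 1–4 below, a sufficiently large mean transfer distance has three consequences, with $c>0$ independent of the size and topology of the network.

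1. At least $cn$ oscillatory modes are unstable, even with damper windings and washout PSSs at all machines (Theorem 1).
2. Every transfer function from an active power injection to a phase angle at most $cn/\log^2n$ lines away has at least $cn$ NMP zeros (Theorem 3). The same holds for any loop that passes a mild gain test (Theorem 2).
3. Stabilization by a linear time-invariant controller with $m$ actuators requires a closed-loop gain of at least $ce^{cn/m}$, whatever is measured (Theorem 4).

The main tool is a trace formula for the real parts of the slow poles and zeros, with an error bound that is uniform over networks. Averaged formulas of this kind are known for the damped wave equation (Sjöstrand, 2000; Borisov and Freitas, 2009). We follow Sjöstrand in using determinants and Jensen-type estimates. Our test function is a harmonic analogue of the almost analytic extensions of Helffer and Sjöstrand (1989).

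Section 2 sets up the model, and Section 3 derives the limitations. Section 4 gives an example and Section 5 concludes. The longer calculations are in the appendices.

## 2. Model

A single number $\beta\ge1$ bounds all the data. The letters $c$ and $C$ denote small and large positive constants that depend only on $\beta$ and may change from line to line. The spectral, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. Roots are counted with multiplicity, and we write $s=x+j\omega$.

### 2.1 Network Model

Consider a lossless network with bus voltages $V_ie^{j\varphi_i}$, $i=1,\dots,n$, line susceptances $b_{ik}>0$ and shunt susceptances $b_i$. Write $k\sim i$ for adjacent buses, and let $d(i,k)$ be the number of lines on a shortest path. The net injections are

$$
P_i=\sum_{k\sim i}b_{ik}V_iV_k\sin(\varphi_i-\varphi_k),\qquad
Q_i=b_iV_i^2+\sum_{k\sim i}b_{ik}\big(V_i^2-V_iV_k\cos(\varphi_i-\varphi_k)\big).\tag{1}
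$$

Each bus has a constant power load and a machine with inertia $M_i$. A star marks the operating point, where the line flows are $f_{ik}=b_{ik}V_i^*V_k^*\sin(\varphi_i^*-\varphi_k^*)$.

**Assumption 1 (Network).** The network is connected. For every $R\ge1$, at most $\beta R^2$ buses lie within distance $R$ of any bus. The numbers $b_{ik}$, $V_i^*$ and $M_i$ lie in $[1/\beta,\beta]$, and $|b_i|\le\beta$. The angles $\varphi_i^*$ are real numbers with $|\varphi_i^*-\varphi_k^*|\le\pi/2-1/\beta$ for $k\sim i$.

The growth condition holds, for example, when the buses are separated points in the plane and the lines have bounded length.

Let $\theta_i=\varphi_i-\varphi_i^*$ and $v_i=(V_i-V_i^*)/V_i^*$. Let $\Delta P$ and $\Delta Q$ be the deviations of the machine outputs, and let $u$ be additional active power injections. Linearizing (1) gives

$$
\begin{bmatrix}\Delta P+u\\ \Delta Q\end{bmatrix}
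=\begin{bmatrix}L_0&N^{\mathsf T}\\ N&H\end{bmatrix}
\begin{bmatrix}\theta\\ v\end{bmatrix},\tag{2}
$$

where $H$ is symmetric, $\|H\|\le C$, and

$$
(L_0\theta)_i=\sum_{k\sim i}b_{ik}V_i^*V_k^*\cos(\varphi_i^*-\varphi_k^*)(\theta_i-\theta_k),\qquad
(N\theta)_i=\sum_{k\sim i}f_{ik}(\theta_i-\theta_k).\tag{3}
$$

### 2.2 Synchronous Machine with Excitation Control

Seen from its bus, a machine with its AVR and PSS is described by

$$
\begin{aligned}
\Delta P_i&=-\big(M_is^2+s^4a_{1i}(s)\big)\theta_i-s^2a_{2i}(s)\Delta Q_i,\\
v_i&=-s^2a_{3i}(s)\theta_i-z_i(s)\Delta Q_i .
\end{aligned}\tag{4}
$$

Appendix A derives this form for machine and exciter models of any order, including damper windings and a speed-input PSS with a washout filter. Mechanical power is constant. Direct damping, meaning a torque proportional to the absolute speed deviation, is set to zero, as in the analysis of Björk and Johansson (2019).

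**Assumption 2 (Lagging voltage regulation).** The real rational functions $a_{1i},a_{2i},a_{3i},z_i$ are bounded by $\beta$ on $|s|\le1/\beta$, and $z_i'(0)\ge1/\beta$.

The number $z_i(0)$ is the steady-state voltage droop. If $z_i$ is stable, $z_i'(0)$ is the signed area by which the voltage dips below its final value after a unit step in reactive load. The last condition therefore says that the regulator restores the voltage after a dip.

For the one-axis model with a proportional AVR of gain $K_A$, Appendix A shows that $z'(0)>0$ exactly when

$$
K_A>K_c:=\frac{x_d-x_d'}{x_d'\cos\vartheta},\tag{5}
$$

where $\vartheta$ is the angle between the internal and terminal voltages. Typical data give $K_c\approx5$, while $K_A=200$ is common.

### 2.3 Linearized Multi-Machine Model

Let $M,A_1,A_2,A_3,Z$ be the diagonal matrices formed from (4), and let $Z_0=Z(0)$. The steady-state synchronizing matrix is the symmetric matrix

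$$
L=L_0-N^{\mathsf T}Z_0(I+HZ_0)^{-1}N .\tag{6}
$$

**Assumption 3 (Static margin).** $\|(I+HZ_0)^{-1}\|\le\beta$ and $L\succeq L_0/\beta$.

This keeps the operating point away from static collapse. For $\beta\ge2$, it holds whenever the droops are small enough, regardless of $n$.

Eliminating $v$, $\Delta P$ and $\Delta Q$ from (2) and (4) gives $F(s)\theta=u$, where

$$
F=s^2M+L_0+s^4A_1-s^2N^{\mathsf T}A_3+(s^2A_2-N^{\mathsf T}Z)(I+HZ)^{-1}(N-s^2HA_3).\tag{7}
$$

Bold letters denote scaling by inertia: $\mathbf F=M^{-1/2}FM^{-1/2}$, and likewise $\mathbf L$ and $\mathbf N$. Let $\mathcal E(\theta)=\sum_{\text{lines}}|\theta_i-\theta_k|^2$.

**Lemma 1.** There is $r_0\in(0,1/\beta]$, depending only on $\beta$, such that for $|s|\le r_0$

$$
\mathbf F(s)=s^2I+\mathbf L+E(s),\qquad
E(s)=-s\Gamma+s^2\big(X_1(s)\mathbf N+\mathbf N^{\mathsf T}X_2(s)\big)+s^4X_3(s).\tag{8}
$$

Here the $X_i$ are analytic with $\|X_i\|\le C$, and $\Gamma=\mathbf N^{\mathsf T}W\mathbf N$ with $cI\preceq W\preceq CI$. Moreover,

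$$
c\,\mathcal E(\theta)\le\theta^{\mathsf H}L\theta\le C\mathcal E(\theta),\qquad
\|\mathbf N\xi\|\le C\|\mathbf L^{1/2}\xi\|,\qquad
\mathbf N+\mathbf N^{\mathsf T}=2M^{-1}\operatorname{diag}(P^*).\tag{9}
$$

*Proof.* By Cauchy's estimate and Assumption 3, $(I+HZ)^{-1}$ is bounded by $C$ on a disc whose radius depends only on $\beta$. Differentiation gives

$$
Z(I+HZ)^{-1}=Z_0(I+HZ_0)^{-1}+sW_0+O(s^2),\qquad W_0=(I+HZ_0)^{-\mathsf T}Z'(0)(I+HZ_0)^{-1}.
$$

Substituting in (7) yields (8) with $W=M^{1/2}W_0M^{1/2}$. The bounds on $W$ follow from Assumptions 1–3. By (3), $\theta^{\mathsf H}L_0\theta$ is comparable to $\mathcal E(\theta)$, and $\|N\theta\|^2\le C\mathcal E(\theta)$. Together with Assumption 3, this gives the inequalities in (9). The identity follows from $f_{ik}=-f_{ki}$. ∎

The term $-s\Gamma$ is the negative damping due to the regulators.

We call (8) the *nominal* model. An *$\varepsilon$-perturbed* model is one in which a real rational matrix of norm at most $\varepsilon$ on $|s|\le r_0$ is added to $E$. This covers sufficiently small direct damping, governor gains, line conductances and voltage dependence of loads, with smallness measured per bus or line.

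Put $\Lambda_t=(t^2I+\mathbf L)^{1/2}$. Since $\|\mathbf N\Lambda_t^{-1}\|\le C$ and $\|\Lambda_t^{-1}\|\le1/t$, there is a constant $C_*$ with

$$
\|\Lambda_t^{-1}E(s)\Lambda_t^{-1}\|\le C_*|s|+\varepsilon/t^2,\qquad |s|\le t\le r_0 .\tag{10}
$$

### 2.4 Inputs and Outputs

A *loop* is a transfer matrix of the system that has the form

$$
G(s)=G_0(s)+G_1(s)F(s)^{-1}G_2(s),\tag{11}
$$

with $G_0,G_1,G_2$ real rational and of norm at most $\beta$ on $|s|\le1/\beta$. Submatrices of $F^{-1}$ are the loops from active power injections to phase angles. Reactive injections, AVR set points, voltages, speeds and line flows are linked to (2) and (4) by local transfer functions. If these are uniformly bounded near $s=0$, any selection of distinct such signals has the form (11), after enlarging $\beta$ independently of $n$.

We assume, as usual, that the algebraic variables can be eliminated. The linearized system then has a state-space realization, with characteristic polynomial $p(s)$. For square $G$, the product $p\det G$ is a polynomial, and its roots are the *zeros* of the loop. Taking $G=F^{-1}$ shows that $p$ equals $\det F$ times a polynomial. Hence zeros of $\det F$ are eigenvalues of the system, and zeros of $\det F\det G$ are zeros of the loop.

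**Lemma 2.** There is $r\in(0,r_0/2]$, depending only on $\beta$, with $C_*r\le1/4$, such that the nominal model and each of its loops satisfy

$$
\|\mathbf F(s)^{-1}\|\le 4r/|s|^3,\qquad \|s^3G(s)\|\le\tfrac12\tag{12}
$$

in the two discs $D_\pm=\{|s\mp r|<r\}=\{\pm x>|s|^2/2r\}$.

*Proof.* We have $\operatorname{Re}\big(\xi^{\mathsf H}(s^2I+\mathbf L)\xi/s\big)=x|s|^{-2}\|\Lambda_{|s|}\xi\|^2$. In $D_\pm$, $|x||s|^{-2}>1/2r\ge2C_*$. Thus (10) gives

$$
|\xi^{\mathsf H}\mathbf F\xi|\ge\frac{|x|}{2|s|}\|\Lambda_{|s|}\xi\|^2\ge\frac{|s|^3}{4r}\|\xi\|^2 .
$$

This proves the first bound. It implies $\|s^3G\|\le Cr$, and we take $r$ small. ∎

## 3. Multi-Machine Control Limitations

The negative damping $\Gamma$ vanishes when no power flows, so the network must be loaded.

**Assumption 4 (Loading).** $\sum_{\text{lines}}|f_{ik}|\ge n/\beta$.

Assumptions 1–4 are in force throughout this section. Power flows from higher to lower angles, so the flow decomposes into simple paths from exporting to importing buses. The mean length of these paths, weighted by power, is the *transfer distance*

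$$
\ell=\frac{\sum_{\text{lines}}|f_{ik}|}{\frac12\sum_i|P_i^*|}<n .\tag{13}
$$

A large $\ell$ means that net injections are, on average, small compared with line flows. The machines themselves may be fully loaded, since $P_i^*$ is generation minus local load.

### 3.1 Unstable Modes Caused by the AVRs

**Theorem 1.** There are $\ell_0,\varepsilon_0,c>0$, depending only on $\beta$, such that the following holds. If $\ell\ge\ell_0$, the system has at least $cn$ non-real eigenvalues $\lambda$ with $\operatorname{Re}\lambda\ge c$ and $|\lambda|\le1$. The same is true of every $\varepsilon_0$-perturbed model.

Let $\omega_l^2$, with $\omega_l\ge0$, be the eigenvalues of $\mathbf L$, and let $\xi_l$ be real orthonormal eigenvectors. Put $\gamma_l=\xi_l^{\mathsf T}\Gamma\xi_l\ge c\|\mathbf N\xi_l\|^2$.

First-order perturbation theory suggests that $\pm j\omega_l$ move to the right by $\gamma_l/2$. It does not apply here, because the gaps between the $\omega_l$ shrink with $n$. In addition, the terms with $X_1$ and $X_2$ in (8) have no definite sign and can be as large as $s\Gamma$. They are, however, even in $s$ to leading order. We therefore sum an odd function over many eigenvalues, so that these terms cancel.

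Let $w(\omega)=(1-64\omega^2)_+^8$. Let $\psi\ge0$ be smooth and radial, equal to one on $|s|\le1/6$ and supported in $|s|<1/4$. Choose a number $A$ with $(w'')^2\le144Aw$, and define

$$
g(s)=\psi(s)\Big(xw(\omega)-\tfrac16x^3w''(\omega)+Ax^5\Big),\qquad g_\rho(s)=\rho\,g(s/\rho).
$$

Then $g_\rho$ is odd, is supported in $|s|<\rho/4$, and satisfies

$$
g_\rho(s)\le C\max(x,0),\qquad |\nabla^2g_\rho(s)|\le C|x|^3/\rho^4,\qquad \partial_xg_\rho(j\omega)=w(\omega/\rho).\tag{14}
$$

Indeed, the choice of $A$ gives $g$ the sign of $x$. Also, $\nabla^2(xw-x^3w''/6)=-x^3w''''/6$. Where $|s|\ge1/6$ and $|x|\le1/10$, we have $|\omega|>1/8$ and $g=Ax^5\psi$. For $|x|>1/10$ the bound on $\nabla^2g$ is immediate.

For a frequency $\rho>0$, define

$$
\nu=\#\{l:\omega_l\le\rho\},\quad
\mu=\sum_{\omega_l\le\rho}\|\mathbf N\xi_l\|^2,\quad
\mathcal T=\sum_l\gamma_l\,w(\omega_l/\rho),\quad
\mathcal R=\rho^2\sqrt{\mu\nu}+\rho^4\nu .
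$$

All four depend on $\rho$. By (9) and the definition of $w$,

$$
\mu(\rho)\le C\rho^2\nu(\rho),\qquad \mathcal T(\rho)\ge c\,\mu(\rho/16).\tag{15}
$$

The next lemma shows that long transfers force the slow modes to exchange reactive power with the machines. It is proved in Appendix B.

**Lemma 3 (Slow modes).** If $0<\rho\le1$ and $\ell\ge C/\rho^2$, then $\nu\le C\rho n$ and $\mu\ge c\rho^{14/3}n$.

The trace formula, proved in Appendix C, shows that the first-order prediction is right on average.

**Lemma 4 (Trace formula).** Let $0<\rho\le c$, and let the model be $\rho^5$-perturbed. Then $\det F$ has at most $C\nu$ zeros in $|s|\le\rho/4$, and

$$
\Big|\sum_{\det F(\lambda)=0}g_\rho(\lambda)-\mathcal T\Big|\le C\mathcal R .
$$

It remains to find a frequency at which $\mathcal T$ dominates $\mathcal R$.

**Lemma 5 (Choice of frequency).** For every $\eta\in(0,1)$ there are $\rho_{\min},\ell_0>0$, depending only on $\beta$ and $\eta$, with the following property. If $\ell\ge\ell_0$, then some $\rho\in[\rho_{\min},\eta]$ satisfies $\mathcal R\le\eta\mathcal T$ and $\mathcal T\ge c\rho^{14/3}n$.

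*Proof.* Fix $\rho_0\le\eta$ and put $\rho_i=16^{-i}\rho_0$ for $0\le i\le q$. Take $\ell_0=C/\rho_q^2$, so that Lemma 3 applies to every $\rho_i$. If $\mu(\rho_{i+1})<16^{-5}\mu(\rho_i)$ for all $i<q$, then

$$
c\rho_0^{14/3}\,16^{-14q/3}\,n\le\mu(\rho_q)\le C\,16^{-5q}n .
$$

This fails for a large $q$ that depends only on $\beta$ and $\rho_0$. Hence some $\rho=\rho_i$ has $\mu(\rho/16)\ge16^{-5}\mu(\rho)$. By (15), $\mathcal T\ge c\mu\ge c\rho^{14/3}n$ at this $\rho$. Lemma 3 also gives $\rho^4\nu\le C\rho^5n\le C\rho^{1/3}\mu$. Therefore $\mathcal R\le C\rho^{1/6}\mu\le C\rho_0^{1/6}\mathcal T$. Choose $\rho_0$ with $C\rho_0^{1/6}\le\eta$, and let $\rho_{\min}=\rho_q$. ∎

*Proof of Theorem 1.* Fix $\eta\le r$ so small that Lemma 4 applies for $\rho\le\eta$ and its constant satisfies $C\eta\le1/2$. Take $\rho$ from Lemma 5, and let $\varepsilon_0\le\rho_{\min}^5$. Since $\rho_{\min}$ now depends only on $\beta$,

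$$
\sum_{\det F(\lambda)=0}g_\rho(\lambda)\ge\mathcal T/2\ge c_1n .
$$

The sum has at most $C_1n$ nonzero terms. By (14), each is at most $C_2\max(\operatorname{Re}\lambda,0)\le C_2$. The zeros with $\operatorname{Re}\lambda<x_0:=c_1/(2C_1C_2)$ contribute at most $c_1n/2$. So at least $c_1n/(2C_2)$ zeros have $\operatorname{Re}\lambda\ge x_0$ and $|\lambda|\le\rho/4<r$.

By (12), the nominal $\mathbf F^{-1}$ is bounded by $C$ on $[x_0,r]$. After decreasing $\varepsilon_0$, so is the perturbed one. Hence these zeros are not real. ∎

**Remark 1.** The damper windings and PSSs affect $\ell_0$ through $\beta$. Retuning them can raise the threshold, but no fixed design that satisfies Assumption 2 removes it. The modes found above are slow inter-area modes, below the corner frequencies of the washout filters.

### 3.2 Zeros of a General Loop

For a loop with $m$ inputs and $m$ outputs in the nominal model, define the *attenuation index*

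$$
\tau(G)=\inf_{0<\sigma\le r}\ \max_\pm\ \frac1\sigma\log\frac1{|\det(\sigma^3G(\pm\sigma))|}.\tag{16}
$$

By (12), $\tau\ge m$. An upper bound on $\tau$ requires only a lower bound on the gain at one pair of real points $\pm\sigma$. When $\tau$ is small, the zeros obey the same trace formula as the poles, as shown in Appendix D.

**Lemma 6.** Consider the nominal model, $0<\rho\le c$, and a square loop with $\tau<\infty$. Then $\det F\det G$ is analytic on $|s|\le\rho/2$ and has at most $C(\nu+\tau/\rho^2)$ zeros in $|s|\le\rho/4$. These zeros satisfy

$$
\Big|\sum_\lambda g_\rho(\lambda)-\mathcal T\Big|\le C(\mathcal R+\tau/\rho).
$$

**Theorem 2.** There are $\ell_0,c>0$, depending only on $\beta$, such that the following holds for the nominal model with $\ell\ge\ell_0$. Every square loop with $\tau(G)\le cn$ has at least $cn$ zeros $\lambda$ with $\operatorname{Re}\lambda\ge c$ and $|\lambda|\le1$.

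*Proof.* Apply Lemma 5 with $\eta$ so small that Lemma 6 applies and $C\mathcal R\le\mathcal T/4$. If $\tau/n$ is at most a small constant times $\rho_{\min}^{17/3}$, then $C\tau/\rho\le\mathcal T/4$ and $\nu+\tau/\rho^2\le2n$. So at most $Cn$ zeros give $\sum g_\rho(\lambda)\ge\mathcal T/2\ge cn$. Now count as in the proof of Theorem 1. ∎

### 3.3 Loops from Active Power to Phase Angle

**Theorem 3.** There are $\ell_0,c>0$, depending only on $\beta$, such that in the nominal model with $\ell\ge\ell_0$ each of the following loops has at least $cn$ zeros with $\operatorname{Re}\lambda\ge c$ and $|\lambda|\le1$:

(a) the loop from active power injections at any $m\le cn$ buses to the phase angles at the same buses;

(b) the loop from an active power injection at any bus $i$ to the phase angle at any bus $k$ with $d(i,k)\le cn/\log^2n$.

*Proof.* We bound $\tau$ and apply Theorem 2. Let $s=\pm\sigma$ with $0<\sigma\le r$, and put $|\theta|_\sigma^2=\theta^{\mathsf T}(\sigma^2M+L)\theta$. By (10), real vectors satisfy

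$$
\theta^{\mathsf T}F(s)\theta\ge\tfrac12|\theta|_\sigma^2,\qquad
|\tilde\theta^{\mathsf T}F(s)\theta|\le2|\tilde\theta|_\sigma|\theta|_\sigma .\tag{17}
$$

(a) Take $\sigma=r$. If $u$ is supported on the chosen buses and $\theta=F^{-1}u$, then

$$
u^{\mathsf T}F^{-1}u=\theta^{\mathsf T}F\theta\ge c\|\theta\|^2\ge c\|u\|^2 .
$$

So all singular values of $G(\pm r)$ are at least $c$, and $\tau\le Cm$.

(b) Since $n>\ell_0$, the case $i=k$ follows from (a) after enlarging $\ell_0$. Let $d=d(i,k)\ge1$ and $\theta=F(s)^{-1}e_i$, so that $G(s)=\theta_k$. Since $L\mathbf 1=0$, (17) gives

$$
\theta_i=\theta^{\mathsf T}F\theta\ge\tfrac12|\theta|_\sigma^2,\qquad
1=\mathbf 1^{\mathsf T}F\theta\le C\sigma\sqrt n\,|\theta|_\sigma .
$$

Summing along a shortest path and using (9), we get $|\theta_k-\theta_i|\le C\sqrt d\,|\theta|_\sigma$. Take $\sigma=c_2/\sqrt{nd}$, so that $|\theta|_\sigma\ge c\sqrt d/c_2$. For a small enough constant $c_2\le r$,

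$$
G(\pm\sigma)\ge\tfrac14|\theta|_\sigma^2\ge\frac{c}{\sigma^2n}.
$$

Hence $\sigma^3G(\pm\sigma)\ge c/n^2$ and $\tau\le C\sqrt{nd}\,\log n$. This meets the condition of Theorem 2 when $d\le cn/\log^2n$. ∎

**Remark 2.** If the diameter of the network is at most $cn/\log^2n$, part (b) covers all $n^2$ pairs of buses. In such a network, no placement of the actuator and the angle sensor gives a minimum phase loop.

### 3.4 Achievable Robustness

Let $G$ be a loop with $m$ inputs and any number of outputs. Close it by negative feedback through a proper rational controller $K$. We call $K$ *stabilizing* if the interconnection is well posed and has no eigenvalue in the open right half-plane. With $S=(I+KG)^{-1}$, the matrix $[\,S\ \ SK\,]$ gives, up to sign, the response of the plant input to input disturbances and measurement noise.

**Theorem 4.** There are $\ell_0,\varepsilon_0,c>0$, depending only on $\beta$, such that the following holds for $\ell\ge\ell_0$.

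(a) For every loop with $m$ inputs in an $\varepsilon_0$-perturbed model, every stabilizing controller satisfies
$$
\|[\,S\ \ SK\,]\|_\infty\ge c\,e^{cn/m}.
$$

(b) For every scalar loop covered by Theorem 2 or Theorem 3, every stabilizing controller satisfies $\|S\|_\infty\ge e^{cn}$.

*Proof.* We use the classical Blaschke product argument (Seron et al., 1997). Let $\mathcal B(s)=\prod(s-\lambda)/(s+\bar\lambda)$, taken over the eigenvalues of Theorem 1. Each factor has squared modulus $1-4x\operatorname{Re}\lambda/|s+\bar\lambda|^2$. Thus

$$
|\mathcal B(s)|\le e^{-cxn}\qquad\text{for }x>0,\ |s|\le1 .\tag{18}
$$

Let $p_K$ and $p_{\rm cl}$ be the characteristic polynomials of the controller and the closed loop. Up to a constant factor, $\det S=p\,p_K/p_{\rm cl}$. We may assume that the norms in question are finite.

(a) Consider

$$
h(s)=\det\big(S(s)+S(s)K(s)G(r)\big)=\text{const}\cdot\frac{p(s)}{p_{\rm cl}(s)}\;p_K(s)\det\big(I+K(s)G(r)\big).
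$$

The product of the last two factors is a polynomial. So $h$ vanishes at the zeros of $\mathcal B$, with multiplicity. Since $S+SKG=I$, we have $h(r)=1$. The end of the proof of Theorem 1 gives $\|G(r)\|\le C$. The maximum principle for $h/\mathcal B$ now yields

$$
1\le\big(C\|[\,S\ \ SK\,]\|_\infty\big)^m|\mathcal B(r)|,
$$

and (18) proves the claim.

(b) Let $\lambda_0$ be one of the NMP zeros found above. The function $1-S$ is a constant multiple of $(p_KK)(pG)/p_{\rm cl}$, so $S(\lambda_0)=1$. Since $S$ vanishes at the zeros of $\mathcal B$, we get $1\le\|S\|_\infty|\mathcal B(\lambda_0)|$. Apply (18). ∎

### 3.5 Summary

Lagging voltage regulation contributes the negative damping $\Gamma$. When transfers are long, this dominates the average effect of damper windings and PSSs in some band of slow modes. Poles and zeros are then shifted to the right together.

For a scalar POD loop covered by Theorem 3, any stabilizing design passes within $e^{-cn}$ of the critical point in the Nyquist diagram. Wide-area measurements do not remove the obstacle. By Theorem 4(a), keeping the closed-loop gain bounded as the network grows requires a number of actuators proportional to $n$.

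## 4. Example

Consider a square grid with $q$ rows and $q$ columns, so that $n=q^2$. All lines have susceptance $b$, and all voltages equal one. The angle drops by $\phi\in(0,\pi/2)$ from each column to the next. The first column exports power and the last imports it, while every other machine supplies its own load. Each line along a row carries $f=b\sin\phi$, and $\ell=q-1$.

Place identical one-axis machines with proportional AVRs at the buses, each with the same load, with $\cos\vartheta>0$, and with any fixed washout PSS. Only finitely many machine operating points occur, whatever $q$ is. By Appendix A, $z(0)=O(1/K_A)$. For a large fixed $K_A$, Assumptions 1–4 therefore hold with $\beta$ independent of $q$. The diameter is $2(q-1)$. For all large $q$, the system has at least $cq^2$ unstable modes, and every transfer function from an active power injection to a bus angle has at least $cq^2$ NMP zeros.

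The following estimate indicates the size of the effect and is not used in the proofs. For a wave along the rows with phase shift $\kappa$ per bus, (3) gives $|(N\theta)_i|=2f|\sin\kappa|\,|\theta_i|$ at interior buses. With small droop, $\Gamma$ then corresponds to a direct damping coefficient of about $-4z'(0)f^2\sin^2\kappa$.

Take $x_d'=0.3$ p.u., $T_{do}'=8$ s and $K_A=200$, so that $z'(0)\approx x_d'T_{do}'/K_A=0.012$. With $f=0.5$ p.u. and a wavelength of twelve buses, the coefficient is $-0.003$ p.u. per rad/s. At 60 Hz this is about $-1.1$ p.u. power per p.u. speed, which is of the same order as typical load damping.

## 5. Conclusions

The link between voltage regulation, unstable modes and NMP zeros extends from a single machine to heterogeneous, meshed networks. Under Assumptions 1–4, a large enough transfer distance produces unstable modes and NMP zeros in numbers proportional to the size of the network. Stabilization from a bounded number of sites is then exponentially fragile.

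The results are structural rather than numerical. The proofs give a very large $\ell_0$ and a very small $\varepsilon_0$, so they do not show that any particular grid is unstable. Direct damping above $\varepsilon_0$ is not covered and may remove the instability. The theorems on zeros are proved for the nominal model only. Realistic thresholds, and networks in which many load buses have no regulated machine, remain open.

## Appendix A. Machine Transfer Functions

We drop the bus index and let $\delta$ be the rotor angle deviation. With constant mechanical power and no stator losses or direct damping, $Ms^2\delta=-\Delta P$. A speed-input PSS with washout has output $u_{\rm pss}=s^2k(s)\delta$, with $k$ analytic at zero.

In the standard models (Sauer and Pai, 1998), the stator, rotor winding and exciter equations involve the angles only through $\delta-\theta$. Suppose that their linearization can be solved at $s=0$ for given powers and set point. Then

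$$
\delta-\theta=t_{11}\Delta P+t_{12}\Delta Q+t_{13}u_{\rm pss},\qquad
v=t_{21}\Delta P+t_{22}\Delta Q+t_{23}u_{\rm pss},
$$

with all $t_{ik}(s)$ analytic at zero. It follows that

$$
\delta=\frac{\theta+t_{12}\Delta Q}{1+s^2(Mt_{11}-kt_{13})},\qquad
v=t_{22}\Delta Q-s^2(Mt_{21}-kt_{23})\delta .
$$

With $\Delta P=-Ms^2\delta$, this is (4), and $z=-t_{22}+O(s^2)$. In particular, $z(0)$ and $z'(0)$ do not depend on the PSS.

For the one-axis model, write $E$ for $E_q'$ and $T$ for $T_{do}'$, and assume $\cos\vartheta>0$. The equations are

$$
x_d'P=EV\sin\vartheta,\qquad x_d'Q=EV\cos\vartheta-V^2,\qquad
T\dot E=-\frac{x_d}{x_d'}E+\frac{x_d-x_d'}{x_d'}V\cos\vartheta+E_f,
$$

with $\Delta E_f=-K_A\Delta V$. Setting $\Delta P=0$ gives $\Delta(V\cos\vartheta)=\big(\Delta V+(V/E)\sin^2\vartheta\,\Delta E\big)/\cos\vartheta$. The remaining equations become

$$
x_d'\cos\vartheta\,\Delta Q=V\Delta E+(E-2V\cos\vartheta)\Delta V,\qquad
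(sT+k_0)\Delta E=(K_c-K_A)\Delta V,
$$

where $k_0=x_d/x_d'-K_c(V/E)\sin^2\vartheta$. Hence

$$
-t_{22}(s)=\frac{x_d'\cos\vartheta\,(sT+k_0)}{V\,\mathcal D(s)},\qquad
\mathcal D(s)=V(K_A-K_c)+(2V\cos\vartheta-E)(sT+k_0).
$$

The solvability condition is $\mathcal D(0)\ne0$, which holds for large $K_A$. Differentiating gives $z'(0)=x_d'T\cos\vartheta\,(K_A-K_c)/\mathcal D(0)^2$, which proves (5).

## Appendix B. Slow Modes

This appendix proves Lemma 3.

**Upper bound on $\nu$.** A walk around a spanning tree has $n'=2n-1$ positions, visits every bus, and uses each line at most twice. Regard $\theta$ as a function on this path of positions. Its norm does not decrease, and its energy on the path is at most $2\mathcal E(\theta)$.

By (9), $\mathcal E(\theta)\le C\rho^2\|\theta\|^2$ on the $\nu$-dimensional span of the vectors $M^{-1/2}\xi_l$ with $\omega_l\le\rho$. The path Laplacian has eigenvalues $4\sin^2(\pi l/2n')\ge4(l/n')^2$, for $0\le l<n'$. The min–max principle gives $\nu\le1+C\rho n$. Finally, $\rho n>\rho\ell\ge1$.

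**A slowly varying partition of unity.** For $R\ge1$ and buses $i,\alpha$, put $t_\alpha(i)=(1-d(i,\alpha)/R)_+$. Let $h(i)\in\mathbb R^n$ have entries $t_\alpha(i)^4$. Since $\|h(i)\|\ge1$, Hölder's inequality and Assumption 1 give

$$
\Big(\sum_\alpha t_\alpha(i)^6\Big)^{1/2}\le\|h(i)\|^{3/4}(\beta R^2)^{1/8}\le CR^{1/4}\|h(i)\| .
$$

For $k\sim i$ we have $|t_\alpha(i)^4-t_\alpha(k)^4|\le4\big(t_\alpha(i)^3+t_\alpha(k)^3\big)/R$. The unit vectors $\hat h(i)=h(i)/\|h(i)\|$ therefore satisfy

$$
\|\hat h(i)-\hat h(k)\|\le\frac{2\|h(i)-h(k)\|}{\max(\|h(i)\|,\|h(k)\|)}\le C_0R^{-3/4},
$$

with a constant $C_0\ge1$. Given $\kappa\in(0,1]$, take $R=(C_0/\kappa)^{4/3}$. Then $\|\hat h(i)-\hat h(k)\|\le\kappa$ and $\hat h(i)^{\mathsf T}\hat h(k)\ge1/2$ for $k\sim i$.

**Waves along the power flow.** We now twist the partition by the operating angles. Phase twists of this kind are familiar from Lieb et al. (1961). Define $n\times n$ matrices

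$$
U_{i\alpha}=e^{j\kappa\varphi_i^*}\hat h_\alpha(i),\qquad Y=M^{1/2}U .
$$

The rows of $U$ are unit vectors, and adjacent rows differ by at most $3\kappa$. The entries of $YY^{\mathsf H}$ are bounded by $C$ and vanish when $d(i,k)\ge2R$. Hence

$$
\|\mathbf L^{1/2}Y\|_F\le C\kappa\sqrt n,\qquad \|YY^{\mathsf H}\|_F\le CR\sqrt n .\tag{B.1}
$$

The flow $f_{ik}$ has the sign of $\varphi_i^*-\varphi_k^*$, and $|f_{ik}|\le C|\varphi_i^*-\varphi_k^*|$. So (3) gives

$$
\operatorname{Im}\operatorname{tr}(Y^{\mathsf H}\mathbf NY)
=\sum_i\sum_{k\sim i}f_{ik}\sin\big(\kappa(\varphi_i^*-\varphi_k^*)\big)\,\hat h(i)^{\mathsf T}\hat h(k)
\ge c\kappa\sum_{\text{lines}}f_{ik}^2\ge c_3\kappa n .\tag{B.2}
$$

The last step uses Assumption 4 and the Cauchy–Schwarz inequality.

**Lower bound on $\mu$.** Let $\Pi$ be the orthogonal projection onto the modes with $\omega_l\le\rho$, so that $\mu=\|\mathbf N\Pi\|_F^2$. Suppose $\ell\ge\kappa^{-2}$. By (13),

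$$
\|P^*\|^2\le C\sum_i|P_i^*|\le Cn/\ell\le C\kappa^2n .
$$

Then (9) and (B.1) give $\|\mathbf N^{\mathsf T}Y\|_F\le\|\mathbf NY\|_F+C\|P^*\|\le C\kappa\sqrt n$. Since $\|(I-\Pi)Y\|_F\le\|\mathbf L^{1/2}Y\|_F/\rho$,

$$
|\operatorname{tr}(Y^{\mathsf H}\mathbf N(I-\Pi)Y)|\le C\kappa^2n/\rho .
$$

Take $\kappa$ to be a small constant times $\rho$, so that this is at most $c_3\kappa n/2$. By (B.2) and (B.1),

$$
c_3\kappa n/2\le|\operatorname{tr}(\mathbf N\Pi YY^{\mathsf H})|\le C\sqrt\mu\,R\sqrt n .
$$

Thus $\mu\ge c\kappa^2n/R^2\ge c\rho^{14/3}n$. ∎

## Appendix C. Trace Formula

This appendix proves Lemma 4. We use a standard consequence of the Riesz decomposition. If $h$ is analytic in the unit disc, $|h|\le1$ and $h(s_0)\ne0$, then

$$
\sum_{h(a)=0}(1-|a|^2)+\int_{|s|<1}\log\frac1{|h|}\,dA\le\frac{C}{1-|s_0|}\log\frac1{|h(s_0)|}.\tag{C.1}
$$

To see this, write $\log(1/|h|)$ as a nonnegative harmonic function plus the Green's functions $\log|(1-\bar as)/(s-a)|$. Harnack's inequality and the mean value property handle the harmonic part. Each Green's function has integral $\pi(1-|a|^2)/2$, and its value at $s_0$ is at least $(1-|a|^2)(1-|s_0|)/8$.

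Below, $|s|\le\rho/2$, $\Lambda=\Lambda_\rho$, and $\Pi$ is as in Appendix B.

**Step 1: Eliminating the fast modes.** By (10), $\|\Lambda^{-1}E\Lambda^{-1}\|\le C(|s|+\rho^3)$. For $\omega_l>\rho$ we have $|s^2+\omega_l^2|\ge\frac38(\rho^2+\omega_l^2)$. So for small $\rho$, the compression of $\Lambda^{-1}\mathbf F\Lambda^{-1}$ to the range of $I-\Pi$ has an inverse $J(s)$, which we extend by zero. It satisfies

$$
\|J(s)\|\le C,\qquad \|J(s)-J(-s)\|\le C\rho .
$$

The Schur complement of $\mathbf F$ on the range of $\Pi$ is the $\nu\times\nu$ matrix

$$
F_\rho=s^2I+\Omega^2+E_\rho,\qquad E_\rho=\Pi E\Pi-B_1JB_2,\qquad B_1=\Pi E\Lambda^{-1},\quad B_2=\Lambda^{-1}E\Pi,
$$

where $\Omega=\operatorname{diag}(\omega_l:\omega_l\le\rho)$. The function $\chi=\det(F_\rho/\rho^2)$ differs from $\det F$ by an analytic factor without zeros. Since $\|\Pi\Lambda\|\le\sqrt2\rho$ and the $B_i$ have rank at most $\nu$,

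$$
\|E_\rho(s)\|\le C\rho^2(|s|+\rho^3),\qquad \|B_i\|\le C\rho^2,\qquad \|B_i\|_F\le C\rho^2\sqrt\nu .\tag{C.2}
$$

**Step 2: The odd part.** By (8) and Cauchy's estimate,

$$
E(s)-E(-s)=-2s\Gamma+\rho^3(Y_1\mathbf N+\mathbf N^{\mathsf T}Y_2)+\rho^5Y_3,\qquad \|Y_i\|\le C .
$$

The perturbation is included in $Y_3$. Using $\|\mathbf N\Pi\|_F=\sqrt\mu$ and $\|\Pi\|_F=\sqrt\nu$, we obtain

$$
\begin{aligned}
\|\Pi(E(s)-E(-s)+2s\Gamma)\Pi\|_1&\le C(\rho^3\sqrt{\mu\nu}+\rho^5\nu),\\
\|B_i(s)-B_i(-s)\|_F&\le C(\rho\sqrt\mu+\rho^3\sqrt\nu).
\end{aligned}
$$

Now replace $s$ by $-s$ in $B_1JB_2$, one factor at a time. The total change has trace norm at most $C\rho^2\sqrt\nu\,(\rho\sqrt\mu+\rho^3\sqrt\nu)+C\rho^5\nu$. With $\Gamma_\rho=\Pi\Gamma\Pi$, we conclude that

$$
\|E_\rho(s)-E_\rho(-s)+2s\Gamma_\rho\|_1\le C\rho\mathcal R,\qquad \|\Gamma_\rho\|_1\le C\mu\le C\mathcal R/\rho .\tag{C.3}
$$

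The last inequality uses (15).

**Step 3: Away from the imaginary axis.** Let $\Phi=(s^2I+\Omega^2)^{-1}$. Both numbers $|s\pm j\omega_l|$ are at least $|x|$, and the larger is at least $|s|$. So $\|\Phi\|\le1/(|x||s|)$.

Let $\Sigma$ be the strip $|x|\le C_\Sigma\rho^2$, where $C_\Sigma\ge1/r$ is a large constant. We take $\rho$ so small that $C_\Sigma\rho<1/8$. For $t\in[0,1]$, put $F^{(t)}=tF_\rho(s)+(1-t)F_\rho(-s)$. Outside $\Sigma$, (C.2) gives $\|\Phi\|\,\|E_\rho(\pm s)\|\le C\rho^2/|x|\le1/2$. Hence

$$
\|(F^{(t)})^{-1}\|\le\frac2{|x||s|},\qquad \|(F^{(t)})^{-1}-\Phi\|\le\frac{C\rho^2}{x^2|s|}.\tag{C.4}
$$

Jacobi's formula, (C.3) and (C.4) give, outside $\Sigma$,

$$
\log\Big|\frac{\chi(s)}{\chi(-s)}\Big|
=\operatorname{Re}\int_0^1\operatorname{tr}\Big[(F^{(t)})^{-1}\big(E_\rho(s)-E_\rho(-s)\big)\Big]dt
=\Psi(s)+O\Big(\frac{\rho\mathcal R}{x^2}\Big),\tag{C.5}
$$

where

$$
\Psi(s)=-2\operatorname{Re}\big(s\operatorname{tr}\Phi\Gamma_\rho\big)
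=-\sum_{\omega_l\le\rho}\gamma_l\operatorname{Re}\Big(\frac1{s-j\omega_l}+\frac1{s+j\omega_l}\Big).
$$

**Step 4: A bound on the whole disc.** By (C.2), $|\chi|\le C^\nu$. By (C.4), $|\chi(s)|\ge c^\nu$ whenever $|x|\ge\rho/8$. Apply (C.1), rescaled to $|s|<\rho/2$, at the point $\rho/4$. It shows that $\chi$ has at most $C\nu$ zeros in $|s|\le\rho/4$, and that

$$
\int_{|s|<\rho/2}\big|\log|\chi|\big|\,dA\le C\rho^2\nu .\tag{C.6}
$$

**Step 5: Green's formula.** Since $g_\rho$ is odd and compactly supported,

$$
\sum_{\chi(\lambda)=0}g_\rho(\lambda)=\frac1{2\pi}\int\log|\chi|\,\nabla^2g_\rho\,dA
=\frac1{4\pi}\int\log\Big|\frac{\chi(s)}{\chi(-s)}\Big|\,\nabla^2g_\rho\,dA .
$$

Replace the last logarithm by $\Psi$. By (14), this causes three errors.

- Outside $\Sigma$, the remainder in (C.5) contributes at most $C\rho\mathcal R\int_{|s|<\rho/4}|x|\rho^{-4}\,dA\le C\mathcal R$.
- On $\Sigma$ we have $|\nabla^2g_\rho|\le C\rho^2$. By (C.6), the logarithm contributes at most $C\rho^4\nu\le C\mathcal R$.
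- On $\Sigma$, the bound $|\Psi|\le C\mu/|x|$ shows that $\Psi$ contributes at most $C\rho^3\mu\le C\mathcal R$.

Finally, differentiate $g_\rho(\lambda)=\frac1{2\pi}\int\log|s-\lambda|\,\nabla^2g_\rho\,dA$ with respect to $\operatorname{Re}\lambda$. This gives

$$
\partial_xg_\rho(\lambda)=-\frac1{2\pi}\int\operatorname{Re}\frac1{s-\lambda}\,\nabla^2g_\rho\,dA .
$$

By (14), $\frac1{4\pi}\int\Psi\,\nabla^2g_\rho\,dA=\sum_l\gamma_lw(\omega_l/\rho)=\mathcal T$. ∎

## Appendix D. Trace Formula for the Zeros

This appendix proves Lemma 6, in the notation of Appendix C. It suffices to treat $\zeta=\chi\det G$. Recall that $m\le\tau$.

**Outside the strip.** Choose $\sigma$ for which the expression in (16) is at most $2\tau$. By (12), $|\det(s^3G(s))|\le1$ in $D_\pm$. The points $\pm\sigma$ are at distance $\sigma$ from the boundaries of these discs. Since $\log|s|$ is integrable, (C.1) gives

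$$
\int_{D_+\cup D_-}\big|\log|\det G|\big|\,dA\le C(\tau+m)\le C\tau .\tag{D.1}
$$

Because $C_\Sigma\ge1/r$, every point of $|s|\le\rho/2$ outside $\Sigma$ lies in $D_+\cup D_-$.

**On the whole disc.** Block inversion gives

$$
\mathbf F^{-1}=\Lambda^{-1}J\Lambda^{-1}+(\Pi-\Lambda^{-1}JB_2)\,F_\rho^{-1}\,(\Pi-B_1J\Lambda^{-1}).
$$

By (11) and (C.2), $\rho^2G=\tilde G_0+\tilde G_1(F_\rho/\rho^2)^{-1}\tilde G_2$, where the $\tilde G_i$ are analytic with norm at most $C$. Therefore

$$
\rho^{2m}\zeta=\det\begin{bmatrix}F_\rho/\rho^2&-\tilde G_2\\ \tilde G_1&\tilde G_0\end{bmatrix}.
$$

So $\zeta$ is analytic, and $|\rho^{2m}\zeta|\le C^{\nu+m}$.

By (D.1), the disc $|s-\rho/4|\le\rho/8$ contains a point $s_0$ with $\log|\det G(s_0)|\ge-C\tau/\rho^2$. Also $|\chi(s_0)|\ge c^\nu$, by Step 4 of Appendix C. Apply (C.1) on $|s|<\rho/2$ at $s_0$. It shows that $\zeta$ has at most $C(\nu+\tau/\rho^2)$ zeros in $|s|\le\rho/4$, and that $\int_{|s|<\rho/2}|\log|\zeta||\,dA\le C(\rho^2\nu+\tau)$. With (C.6),

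$$
\int_{|s|<\rho/2}\big|\log|\det G|\big|\,dA\le C(\rho^2\nu+\tau).\tag{D.2}
$$

**Comparison with the poles.** Green's formula gives

$$
\sum_{\zeta(\lambda)=0}g_\rho(\lambda)-\sum_{\chi(\lambda)=0}g_\rho(\lambda)
=\frac1{2\pi}\int\log|\det G|\,\nabla^2g_\rho\,dA .
$$

Outside $\Sigma$, use $|\nabla^2g_\rho|\le C/\rho$ and (D.1). On $\Sigma$, use $|\nabla^2g_\rho|\le C\rho^2$ and (D.2). The integral is then at most $C(\tau/\rho+\rho^4\nu)$ in absolute value. Lemma 4 completes the proof. ∎
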